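\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\etain}{\eta_{\mathrm{in}}}
\newcommand{\etaout}{\eta_{\mathrm{out}}}

\title{A Short Proof of the Planning Regret Bound\\ for Iterative Learning Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal, Hazan, Majumdar and Singh showed that their iGPC algorithm has average planning regret $\tilde O(1/\sqrt T+1/\sqrt N)$ over $N$ rollouts of length $T$. We give a short, self-contained proof for the same algorithm under the same assumptions. It rests on one observation: the linearized regret of a time step is a Lipschitz function of two state-action pairs. This replaces the comparison of true and surrogate gradients that takes up most of the original argument, and the resulting bound has no logarithmic factors. A separate lower bound shows that our dependence on the dimension and the stability margin is optimal, and corrects a constant in the original statement.
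\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a drone flies the same course $N$ times, each time in a different wind. It can improve in two ways. Between flights it can revise its plan, and during a flight it can tune the feedback that responds to gusts. Agarwal, Hazan, Majumdar and Singh \cite{AHMS21} measure the combined effect by \emph{planning regret}. The benchmark keeps one open-loop plan for all rollouts, but chooses a feedback controller for each rollout in hindsight. Their algorithm, iGPC, runs gradient descent on both time scales. Their main theorem bounds its average planning regret on stable time-varying linear systems by $\tilde O(1/\sqrt T+1/\sqrt N)$.

The difficulty is that the two learners share one cost, so their ordinary regret bounds cannot be added. One has to linearize the cost along the trajectory that was played and bound each learner's part of the linearized regret. The planner takes its gradient along this trajectory, and its part is easy. The feedback learner takes its gradient along a short \emph{simulated} trajectory. To connect the two, the original proof differentiates each cost with respect to every past controller. It then truncates the sum of these derivatives, matches what remains to the simulated gradient through an identity between Jacobians, and corrects each term for the movement of the controller \cite[Lemma~C.4]{AHMS21}.

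We avoid this comparison by linearizing in the space of state-action pairs. If the player is at the pair $z$ and a comparator is at $z'$, the quantity to be bounded is
\[
\boxed{\begin{gathered}
\textbf{Linearized Regret}\\
\ell_t(z,z')=\ip{\nabla c_t(z)}{z-z'}
\end{gathered}}
\]
For a smooth cost $c_t$, this function is Lipschitz on bounded sets. By stability, simulated pairs are close to real ones, so we may replace both arguments by their simulated versions. The result is exactly the quantity that gradient descent on the simulated loss controls. Truncation and the movement of the controller enter through one distance estimate, and no derivative with respect to a past controller is needed.

\paragraph{Paper structure.}
Section~\ref{sec:setting} fixes the model, and Section~\ref{sec:result} states the algorithm and the theorem. Section~\ref{sec:analysis} contains the entire proof. The appendix gives the lower bound, which the proof does not use.

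\subsection{Related Work}

\paragraph{Iterative Learning Control.}
The model, the algorithm and the theorem are due to \cite{AHMS21}, and theirs is the only earlier proof that we know. We keep their division into outer and inner regret, written in different coordinates. Their proof also contains a bound on the distance between real and simulated states. Our contribution is to show that a bound of this kind suffices. Writing a whole rollout as an affine function of its inputs is the standard lifted representation of iterative learning control. See, for example, Balta et al.\ \cite{BISL22}, who study regret for open-loop updates under model mismatch.

\paragraph{Online Control.}
Disturbance-action policies and the gradient perturbation controller (GPC) come from Agarwal et al.\ \cite{ABHKS19}, who build on online learning with memory \cite{AHM15}; the book \cite{HS22} surveys the area. Their analysis uses the Lipschitz continuity of $c_t$ to pass from real to simulated states. We apply the same idea to $\ell_t$. Logarithmic factors can be saved by weighting each lag by its geometric decay, a device that we take from Lin et al.\ \cite{LPALYW23} and Kumar, Dean and Kleinberg \cite{KDK23}. More recently, Xu \cite{Xu26} reduced online control to learning with switching costs. These works treat a single trajectory and do not bound planning regret.

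\paragraph{Learners with a Shared Cost.}
Ghai et al.\ \cite{GMLH22} give an example in which two learners each have small regret while their joint regret is linear. They resolve this by linearizing with respect to a window of past parameters. Their algorithm passes the resulting linear losses directly to the learners, so the mismatch of gradients in iGPC does not arise there.

\section{Problem Setting}
\label{sec:setting}

\subsection{Notation}

We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. A sequence $v_{1:T}$ of vectors is treated as one long vector. Inner products, gradients and projections of matrices refer to the Frobenius norm. States lie in $\reals^{d_x}$, actions lie in $\reals^{d_u}$, and $d=\min(d_x,d_u)$.

\subsection{Basic Definitions}

In a \textbf{rollout}, the actions $a_{1:T}$ determine the states and the loss by
\begin{equation}
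\label{eq:dynamics}
x_1=0,\qquad x_{t+1}=A_tx_t+B_ta_t+w_t,\qquad
J(a_{1:T})=\frac1T\sum_{t=1}^T c_t(x_t,a_t).
\end{equation}
The disturbances satisfy $\|w_t\|\le W$, and $w_t=0$ for $t\le0$. We make the two assumptions of \cite{AHMS21}.

\begin{assumption}
\label{ass:cost}
Each $c_t$ is convex and twice differentiable, with $\nabla^2c_t\preceq\beta I$. If $\|x\|,\|a\|\le D$, then $\|\nabla_xc_t(x,a)\|,\|\nabla_ac_t(x,a)\|\le GD$.
\end{assumption}

\begin{assumption}
\label{ass:stable}
For some $\delta\in(0,1]$ and all $t$, $\|A_t\|\le1-\delta$ and $\|B_t\|\le\kappa$.
\end{assumption}

In particular, as a function of $z=(x,a)$, the gradient $\nabla c_t$ is $\beta$-Lipschitz and has norm at most $2GD$ on the ball $\|z\|\le D$.

\subsection{Policy Classes}

\paragraph{Open-Loop Policies.}
A plan is a sequence $u=u_{1:T}\in\U^T$, where $\U\subseteq\reals^{d_u}$ is closed and convex. As in the original proof, $U$ bounds both the diameter of $\U$ and the norms of its points. Since $\kappa,G,U,W$ are upper bounds, we may take them to be at least $1$.

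\paragraph{Disturbance-Action Policies.}
Fix a memory length $L\ge1$ and a number $\gamma\ge0$. The class of controllers is
\[
\M=\bigl\{M=[M^{[1]}\ \cdots\ M^{[L]}]\ :\ M^{[r]}\in\reals^{d_u\times d_x},\ \|M^{[r]}\|\le\gamma\bigr\}.
\]
Let $\omega_t$ be the column vector that stacks $w_{t-1},\dots,w_{t-L}$. The policy $\pi_M(u)$ plays $u_t+M\omega_t$ at time $t$. For $u\in\U^T$ and $M,M'\in\M$ we have
\begin{equation}
\label{eq:sizes}
\|\omega_t\|\le\sqrt L\,W,\qquad
\|u_t+M\omega_t\|\le U+\gamma LW,\qquad
\|M-M'\|_F\le2\gamma\sqrt{Ld}.
\end{equation}

\subsection{Planning Regret With Disturbance-Action Policies}

\begin{definition}[Online Planning \cite{AHMS21}]
\label{def:game}
A player performs $N$ rollouts. Each has its own matrices, disturbances and costs, all chosen by an adversary. The matrices are announced before the rollout begins, while $c_t$ and $x_{t+1}$ are revealed after the action at time $t$. If $J_i$ is the loss function of rollout $i$ and $a^i$ is the action sequence played in it, then
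\[
\mathrm{PlanningRegret}=\sum_{i=1}^NJ_i(a^i)-\min_{u\in\U^T}\sum_{i=1}^N\min_{M\in\M}J_i(\pi_M(u)).
\]
\end{definition}

\section{Main Algorithm and Result}
\label{sec:result}

Algorithm~\ref{alg:igpc} is iGPC \cite[Algorithms~1 and~2]{AHMS21}, with its two loops displayed together. It uses the following simulation, with a lookback parameter $S\ge1$. Given the current plan $u$ and a controller $M$, start from the zero state at time $\max(1,t-S+1)$ and run $\pi_M(u)$ on the recorded disturbances. Let $\hat z_t(M)$ be the state-action pair reached at time $t$. Then $c_t(\hat z_t(M))$ is the function called GPCLoss in \cite{AHMS21}.

The bound is expressed through the constants
\[
\Lambda=1+\frac\kappa\delta,\qquad
R=\Lambda(U+\gamma LW+W),\qquad
C=2GR\Lambda,\qquad
\mu=\frac{5+2\beta/G}{\delta}.
\]

\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{ass:cost} and~\ref{ass:stable} hold in every rollout. Run Algorithm~\ref{alg:igpc} with
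\[
\etaout=\frac{UT}{C\sqrt N},\qquad
\etain=\frac{2\gamma}{CW}\sqrt{\frac d{\mu T}},\qquad
S\ge1+\frac{\log\bigl(2(\beta+2G)R^2T\bigr)}\delta .
\]
Then, for all $N,T\ge1$ and all disturbances of norm at most $W$,
\[
\frac{\mathrm{PlanningRegret}}N\ \le\ \frac{CU}{\sqrt N}+2C\gamma LW\sqrt{\frac{d\mu}T}+\frac1T .
\]
\end{theorem}

\begin{algorithm}[ht]
\caption{iGPC \cite{AHMS21}}
\label{alg:igpc}
\begin{algorithmic}[1]
\State Choose any $u^1\in\U^T$.
\For{$i=1,\dots,N$}
  \State Receive the matrices of rollout $i$, and choose any $M_1\in\M$.
  \For{$t=1,\dots,T$}
    \State Play $a^i_t=u^i_t+M_t\omega_t$.
    \State Observe $c_t$ and $x_{t+1}$, and recover $w_t$ from \eqref{eq:dynamics}.
    \State Let $g_t$ be the gradient of $M\mapsto c_t(\hat z_t(M))$ at $M_t$.
    \State Set $M_{t+1}=\Proj_{\M}(M_t-\etain g_t)$.
  \EndFor
  \State Set $u^{i+1}=\Proj_{\U^T}\bigl(u^i-\etaout\nabla J_i(a^i)\bigr)$. \Comment{offsets $M_t\omega_t$ held fixed}
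\EndFor
\end{algorithmic}
\end{algorithm}

This is Theorem~3.1 of \cite{AHMS21}, without its logarithmic factors. The detailed version there, Theorem~C.1, takes $\gamma,\beta\ge1$. Under that convention our coefficient of $1/\sqrt N$ has the same order as theirs, and our coefficient of $1/\sqrt T$ is
\[
O\Bigl(\sqrt d\;\delta^{-5/2}\,\kappa^2\,\gamma LW\,(U+\gamma LW)\sqrt{G(G+\beta)}\Bigr).
\]
The dependence on each of $\kappa,\gamma,L,W,U,G,\beta$ is the same as theirs or better. Where we have $\sqrt d\,\delta^{-5/2}$, the printed constant has $\delta^{-3/2}$ and no dimension factor. That constant cannot hold as written: Appendix~\ref{app:lower} shows that $\sqrt d\,\delta^{-5/2}$ is necessary for every algorithm.

\section{Analysis}
\label{sec:analysis}

We first record two facts that do not involve dynamics, and then apply them to iGPC.

\subsection{Linearized Regret}

The first fact is Zinkevich's bound for online gradient descent \cite{Zin03}.

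\begin{lemma}
\label{lem:ogd}
Let $\K$ be a closed convex set of diameter at most $\Delta$ in a Euclidean space. Let $y_1\in\K$ and $y_{k+1}=\Proj_\K(y_k-\eta g_k)$, where $\eta>0$ and $\|g_k\|\le\Gamma$. Then $\|y_{k+1}-y_k\|\le\eta\Gamma$, and for every $y^\star\in\K$,
\[
\sum_{k=1}^n\ip{g_k}{y_k-y^\star}\le\frac{\Delta^2}{2\eta}+\frac{\eta\Gamma^2n}2 .
\]
\end{lemma}

\begin{proof}
Projection does not increase the distance to a point of $\K$. For the point $y_k$ this is the first claim. For $y^\star$ it gives $2\eta\ip{g_k}{y_k-y^\star}\le\|y_k-y^\star\|^2-\|y_{k+1}-y^\star\|^2+\eta^2\Gamma^2$, which telescopes.
\end{proof}

The second fact is the Lipschitz property of $\ell_t(z,z')=\ip{\nabla c_t(z)}{z-z'}$.

\begin{lemma}
\label{lem:lip}
If $z,z',y,y'$ have norm at most $R$, and $\|z-y\|,\|z'-y'\|\le\varepsilon$, then
\[
\ell_t(z,z')\le\ell_t(y,y')+2R(\beta+2G)\,\varepsilon .
\]
\end{lemma}

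\begin{proof}
By Assumption~\ref{ass:cost}, the difference $\ell_t(z,z')-\ell_t(y,y')$ is
\[
\ip{\nabla c_t(z)-\nabla c_t(y)}{y-y'}+\ip{\nabla c_t(z)}{(z-y)-(z'-y')}
\le\beta\varepsilon\cdot2R+2GR\cdot2\varepsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a comparator plan $u^\star\in\U^T$, a rollout $i$, and a comparator controller $M^\star\in\M$ for this rollout. Let $z_t$, $\bar z_t$ and $z_t^\star$ be the state-action pairs at time $t$ of the algorithm, of $\pi_{M^\star}(u^i)$ and of $\pi_{M^\star}(u^\star)$, respectively. By convexity,
\begin{equation}
\label{eq:split}
J_i(a^i)-J_i(\pi_{M^\star}(u^\star))\le
\underbrace{\frac1T\sum_{t=1}^T\ip{\nabla c_t(z_t)}{\bar z_t-z_t^\star}}_{\text{outer regret}}
+\underbrace{\frac1T\sum_{t=1}^T\ell_t(z_t,\bar z_t)}_{\text{inner regret}} .
\end{equation}

\paragraph{Unrolling the Dynamics.}
For any action sequence, \eqref{eq:dynamics} gives
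\begin{equation}
\label{eq:unroll}
(x_t,a_t)=\sum_{s=1}^t\bigl(H_{t,s}a_s+h_{t,s}\bigr).
\end{equation}
Here $H_{t,t}a=(0,a)$ and $h_{t,t}=0$. For $s<t$ we have $H_{t,s}a=(A_{t-1}\cdots A_{s+1}B_sa,\,0)$ and $h_{t,s}=(A_{t-1}\cdots A_{s+1}w_s,\,0)$, an empty product being the identity. The simulated pair $\hat z_t(M)$ is the same sum with $a_s=u^i_s+M\omega_s$, restricted to the lags $t-s<S$.

Give the lags the weights $p_0=1/\Lambda$ and $p_k=\kappa(1-\delta)^{k-1}/\Lambda$ for $k\ge1$. Summing geometric series shows that
\begin{equation}
\label{eq:weights}
\sum_{k\ge0}p_k=1,\qquad \sum_{k\ge0}kp_k\le\frac1\delta,\qquad \sum_{k\ge S}p_k\le(1-\delta)^{S-1}.
\end{equation}
By Assumption~\ref{ass:stable}, \eqref{eq:sizes} and $\kappa\ge1$, every action $a_s$ under consideration satisfies
\begin{equation}
\label{eq:decay}
\|H_{t,s}\|\le\Lambda p_{t-s},\qquad \|H_{t,s}a_s+h_{t,s}\|\le Rp_{t-s}.
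\end{equation}
Hence all real and simulated pairs lie in the ball of radius $R$, on which $\|\nabla c_t\|\le2GR$.

\paragraph{Outer Regret.}
By \eqref{eq:unroll}, block $s$ of $\nabla J_i(a^i)$ is $\frac1T\sum_{t=s}^TH_{t,s}^\top\nabla c_t(z_t)$, and $\bar z_t-z^\star_t=\sum_{s\le t}H_{t,s}(u^i_s-u^\star_s)$. The outer regret therefore equals $\ip{\nabla J_i(a^i)}{u^i-u^\star}$. Each block has norm at most $2GR\Lambda/T=C/T$. Lemma~\ref{lem:ogd} on $\U^T$, with diameter $U\sqrt T$ and gradient bound $C/\sqrt T$, gives
\begin{equation}
\label{eq:outer}
\sum_{i=1}^N\ip{\nabla J_i(a^i)}{u^i-u^\star}\le\frac{U^2T}{2\etaout}+\frac{\etaout C^2N}{2T}=CU\sqrt N .
\end{equation}

\paragraph{Inner Regret.}
If $\gamma=0$, then $z_t=\bar z_t$ and the inner regret vanishes, so assume $\gamma>0$. The map $\hat z_t$ is affine, and it is $\Lambda\sqrt LW$-Lipschitz by \eqref{eq:sizes} and \eqref{eq:decay}. The chain rule thus gives
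\begin{equation}
\label{eq:chain}
\ell_t\bigl(\hat z_t(M_t),\hat z_t(M^\star)\bigr)=\ip{g_t}{M_t-M^\star},\qquad
\|g_t\|_F\le\Gamma:=2GR\,\Lambda\sqrt LW=C\sqrt LW .
\end{equation}
In particular $\|M_{t-k}-M_t\|_F\le k\etain\Gamma$, by Lemma~\ref{lem:ogd}.

Compare the sums \eqref{eq:unroll} for $z_t$ and $\hat z_t(M_t)$. At a lag $k<S$ the actions differ by $(M_{t-k}-M_t)\omega_{t-k}$, and the lags $k\ge S$ occur only in $z_t$. By \eqref{eq:weights} and \eqref{eq:decay},
\[
\|z_t-\hat z_t(M_t)\|
\le\sum_{k<S}\Lambda p_k\cdot k\etain\Gamma\cdot\sqrt LW+\sum_{k\ge S}Rp_k
\le\frac{\etain\Gamma^2}{2GR\delta}+R(1-\delta)^{S-1}=:\varepsilon .
\]
The pairs $\bar z_t$ and $\hat z_t(M^\star)$ differ only in the lags $k\ge S$, so they too are within $\varepsilon$ of each other. Lemma~\ref{lem:lip}, \eqref{eq:chain} and the choice of $S$ now yield
\[
\ell_t(z_t,\bar z_t)\le\ip{g_t}{M_t-M^\star}+\frac{2+\beta/G}\delta\,\etain\Gamma^2+\frac1T .
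\]
Average over $t$, and apply Lemma~\ref{lem:ogd} on $\M$ with $\Delta=2\gamma\sqrt{Ld}$. Since $\frac12+\frac{2+\beta/G}{\delta}\le\frac\mu2$ and $\etain=\Delta/(\Gamma\sqrt{\mu T})$,
\begin{equation}
\label{eq:inner}
\frac1T\sum_{t=1}^T\ell_t(z_t,\bar z_t)
\le\frac{\Delta^2}{2\etain T}+\frac{\mu\etain\Gamma^2}2+\frac1T
=2C\gamma LW\sqrt{\frac{d\mu}T}+\frac1T .
\end{equation}

Finally, average \eqref{eq:split} over the rollouts and insert \eqref{eq:outer} and \eqref{eq:inner}. The plan $u^\star$ and the controller $M^\star$ of each rollout were arbitrary, so the theorem follows.\qed

\section{Conclusion}

The planning regret bound for iGPC follows from the standard bound for gradient descent, one estimate of the distance between real and simulated pairs, and the Lipschitz continuity of the linearized regret.

The proof also isolates the role of smoothness, which is used only for the first inner product in Lemma~\ref{lem:lip}. Suppose that $g_t$ is replaced by the gradient of $M\mapsto\ip{\nabla c_t(z_t)}{\hat z_t(M)}$, so that the cost is differentiated at the visited pair, as in \cite{LPALYW23}. That inner product then disappears. For this variant the same argument gives Theorem~\ref{thm:main} with $\beta$ replaced by $0$, for all differentiable convex costs that obey the gradient bound of Assumption~\ref{ass:cost}.

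\appendix

\section{Dependence on the Dimension and the Stability Margin}
\label{app:lower}

This appendix justifies the comparison of constants in Section~\ref{sec:result}. The construction draws one random sign for each block of time and charges the player for decisions that it can no longer change. This idea is taken from the lower bounds for learning with memory in \cite{KDK23}. We also use Khinchin's inequality \cite{Sza76}: for independent uniform signs $\sigma_k$ and real numbers $\Theta_k$,
\[
\E\Bigl|\sum_k\sigma_k\Theta_k\Bigr|\ge\Bigl(\frac12\sum_k\Theta_k^2\Bigr)^{1/2}.
\]

\begin{proposition}
\label{prop:lower}
Let $m\ge2$ and $d,N\ge1$ be integers, and let $T$ be a positive multiple of $2md$. Put $\delta=1/m$, $d_x=d+1$, $d_u=d$, $\kappa=\gamma=L=U=1$, $G=\beta=2$ and $W=7$, and suppose that $0\in\U$. For every player, possibly randomized, there is an instance satisfying Assumptions~\ref{ass:cost} and~\ref{ass:stable} on which
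\[
\frac{\E[\mathrm{PlanningRegret}]}N\ge\frac{\delta^{-5/2}}{32}\sqrt{\frac dT}.
\]
\end{proposition}

\begin{proof}
We describe a random rollout and repeat it independently $N$ times. Number the state coordinates $0,\dots,d$ and the action coordinates $1,\dots,d$, and let $A_t=(1-\delta)I$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(y)=\max(0,1-|y|/m)$. Then $\psi$ is convex, $|\psi'(y)|\le|y|$, and $\psi'=m/2$ on $[m,\infty)$.

Divide the rollout into $n=T/(2m)$ blocks of length $2m$. Give block $k$ an independent uniform sign $\sigma_k$ and a fixed coordinate $j(k)\in\{1,\dots,d\}$, using each coordinate $n/d$ times. Throughout block $k$, write $j=j(k)$ and let $w_t=6e_0+e_j$. In the first half of the block, let $B_ta=(0,a)$ and $c_t=0$. In the second half, let $B_t=0$ and
\[
c_t(x,a)=\psi\bigl(x[0]+\sigma_kx[j]\bigr).
\]
Then $\|w_t\|\le7$, $\|\nabla c_t(x,a)\|\le2\|x\|$ and $\nabla^2c_t\preceq2I$, so the assumptions hold.

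Let $t$ lie in the second half of block $k$. For every policy, $x_t[0]$ equals
\[
\xi_t=6m\bigl(1-(1-1/m)^{t-1}\bigr)\ge3m .
\]
The player's state $x_t$ depends only on actions taken before $\sigma_k$ is revealed. By Jensen's inequality, its expected cost at time $t$ is at least $\psi(\xi_t)$.

The comparator uses the zero plan and the controller given by $Me_0=0$ and $Me_j=\tau_je_j$, where the signs $\tau_1,\dots,\tau_d$ are chosen below. Its state satisfies $x_t[j]=\alpha_t+\tau_j\theta_t$, where
\[
\alpha_t=\sum_{s<t}(1-\delta)^{t-1-s}\,w_s[j],\qquad
\theta_t=\sum_{s<t,\ B_s\ne0}(1-\delta)^{t-1-s}\,w_{s-1}[j]
\]
are deterministic and lie in $[0,m]$. Steps $2,\dots,m$ of the current block already give
\[
\theta_t\ge(m-1)(1-1/m)^{2m-3}=m(1-1/m)^{2m-2}\ge m/e^2\ge m/8 .
\]
The argument of $\psi$ is at least $3m-2m=m$, so the comparator pays exactly $\psi(\xi_t)+\frac m2\sigma_k(\alpha_t+\tau_j\theta_t)$.

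Let $\Theta_k\ge m^2/8$ be the sum of $\theta_t$ over the second half of block $k$. In hindsight, choose $\tau_j$ opposite in sign to $\sum_{k:\,j(k)=j}\sigma_k\Theta_k$. The terms $\sigma_k\alpha_t$ have mean zero. Hence the player's expected total cost exceeds the comparator's by at least
\[
\frac m2\sum_{j=1}^d\E\Bigl|\sum_{k:\,j(k)=j}\sigma_k\Theta_k\Bigr|
\ge\frac m2\cdot d\cdot\frac{m^2}8\sqrt{\frac n{2d}}
=\frac{m^{5/2}\sqrt{dT}}{32}.
\]
Divide by $T$ and average over the rollouts. The claimed bound holds on average over the signs, and therefore for some fixed choice of them.
\end{proof}

The lower bound does not depend on $N$. Take $T=2md$ and let $N\to\infty$. It follows that, with the other parameters fixed, any guarantee of the form $c_{\mathrm{in}}\log^2(T)/\sqrt T+c_{\mathrm{out}}/\sqrt N$ needs $c_{\mathrm{in}}$ of order at least $\sqrt d\,\delta^{-5/2}$, up to logarithmic factors. Theorem~\ref{thm:main} attains this order.

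\end{document}
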